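\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\et}{\overline{\eta}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Adversarially robust multiple testing in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

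\begin{abstract}
Step-down tests for the coordinates of a mean vector, and of a difference of two mean vectors, are constructed for adversarially contaminated data with $m>2$ bounded moments. They control the familywise error rate strongly, with no remainder term and no restriction on the dimension $d$, the correlations, or the amount of contamination. Their critical values are bootstrap quantiles of a soft maximum, for which we prove a dimension-free Gaussian comparison. We bound the additional signal that the tests need relative to a Gaussian test with known covariance. In the one-sample problem, we show that this bound is minimax optimal for $m\le3$, and for every $m$ if no coordinate has very many near copies. With three moments, few near copies and little contamination, no power is lost as long as $\log d=o(n^{1/2})$.
\end{abstract}

\section{Introduction}

Under adversarial contamination, an opponent sees a sample of size $n$ and rewrites up to a fraction $\et$ of it. Trimming and winsorization give accurate mean estimators in this model, cf.~\cite{LM}. They also permit high-dimensional Gaussian approximations under weak moment conditions, cf.~\cite{Res}, \cite{LL}, and \cite{KP25}.

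\cite{KP} combine such approximations with the step-down method of \cite{RW} to test $d$ coordinatewise hypotheses on one or two means. With $m>2$ moments, their main theorems bound the familywise error rate (FWER) by the nominal level $\alpha$ plus a remainder. The remainder vanishes if
\begin{equation}\label{eq:KP}
\sqrt{n\log d}\;\et^{1-1/m}\to0\qquad\text{and}\qquad \log d=o\big(n^{\frac{m-2}{5m-2}}\big).
\end{equation}
Using $B$ bootstrap draws adds another $1/B$.

More is known by now. \cite{Kock} shows that uniform Gaussian approximation under arbitrary correlations requires $\log d=o(n^{(m-2)/(3m-2)})$, whatever the statistic. Winsorized means attain this range; for $m>4$ this uses the sharp central limit theorem for bounded vectors, cf.~\cite{CCKK} and \citet[Remark~2.4]{SZ}. Put $q:=\min(m,3)$. For clean data with correlations bounded away from one, self-normalized sums reach $\log d=o(n^{1-2/q})$, cf.~\cite{SZ} and \cite{CC}. The work closest to ours is \cite{Su}. For one clean sample with a known moment bound, Su constructs simultaneous confidence intervals with guaranteed finite-sample coverage. For $d\ge n$, their half-widths exceed the Gaussian critical value by order $\sqrt n(\log(d)/n)^{1-1/m}$ standard errors. This is optimal over all correlation matrices, and it vanishes if and only if $\log d=o(n^{(m-2)/(2m-2)})$.

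In this paper we keep the model of \cite{KP} and change the statistics and the critical values. We obtain the following.
\begin{enumerate}
\item The FWER is at most $\alpha$ for every $d$, every $\et$, every correlation matrix and every $B\ge1/\alpha$ (Theorems~\ref{thm:level} and~\ref{thm:level2}). In the two-sample case, a single adversary may see and alter both samples.
\item Let $N$ be the largest number of coordinates that are highly correlated with a given one. If $\et$ and $\log(dn)/n$ are below a constant, our tests need at most order
\begin{equation}\label{eq:price}
1+\sqrt n\left[\et^{1-\frac1m}+\Big(\frac{\log N}{n}\Big)^{1-\frac1q}+\Big(\frac{\log d}{n}\Big)^{\frac{q-1}2}\right]
\end{equation}
more standard errors of signal than the Gaussian test with known covariance. This does not require knowing $N$. If the second summand tends to zero, the loss of power can be made to vanish (Theorem~\ref{thm:power} and Corollary~\ref{cor}).
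\item For $m\le3$, no one-sample procedure improves on the order of \eqref{eq:price} when it is large. The terms in $\et$ and $d$ are unimprovable for every $m$ (Theorem~\ref{thm:lower}).
\end{enumerate}
For $m\le3$ and $N=d$, \eqref{eq:price} extends Su's rate to contaminated data. It also shows that this rate is caused by near copies, and that the dimension itself is much cheaper. Take $m=3$. Then \eqref{eq:KP} allows $\log d=o(n^{1/13})$, Gaussian approximation ends at $n^{1/7}$ (at $n^{1/3}$ under a correlation gap), and Su's excess width vanishes up to $n^{1/4}$. Our tests are valid for all $d$. If $\et=o(n^{-3/4})$ and $\log N=o(n^{1/4})$, they lose no power up to $\log d=o(n^{1/2})$.

The results have two limitations. First, for $m>3$ and $\log N\gg n^{1/4}$, our upper and lower bounds on the required signal need not match. In particular, for $m>3$, $N=d$ and clean data, the rate of \cite{Su} is better than \eqref{eq:price}. Second, like Su's intervals, our tests take the moment bounds as inputs and involve an absolute constant that we have not evaluated. Finite-sample validity is impossible without some such bound \citep{BS}; Remark~\ref{rem:unknown} dispenses with these inputs in large samples.

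The proofs use the soft maximum and Slepian--Stein interpolation, as in \cite{CCK13}; cf.~also \cite{Cha}. Enlarging a bootstrap critical value slightly to extend its validity was proposed by \cite{Deng}, and \cite{Su} lets the critical value increase along the interpolation, as we do. Sign-flip step-down tests with finite-sample guarantees for symmetric data are due to \cite{ABR}. Our new step is to keep the soft maximum in the procedure, and to interpolate the statistic, the variance estimators and all bootstrap draws together. No error term then involves $d$.

Section~\ref{sec:one} treats one sample and Section~\ref{sec:two} treats two. The proofs are in Appendices~\ref{app:aux}--\ref{app:two}.

\section{Testing one contaminated sample}\label{sec:one}

\subsection{Observational setting}

Let $d\ge2$ and $[d]:=\{1,\dots,d\}$. We test $\mathsf H_{0,j}:\mu_j=0$ against $\mu_j\ne0$ for $j\in[d]$, and write $J(\mu):=\{j:\mu_j=0\}$.

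\begin{assumption}\label{ass}
The vectors $X_1,\dots,X_n\in\R^d$ are i.i.d.\ with mean $\mu$, standard deviations $\sigma_j$ and correlation matrix $\Sigma_0$. For some $m>2$, $\kappa\ge1$ and $\et\in[0,1]$, and for every $j$, we have $\sigma_j\ge1$ and $\E|X_{1,j}-\mu_j|^m\le\kappa^m$, and the observed vectors $\tilde X_1,\dots,\tilde X_n$ satisfy $|\{i:\tilde X_{i,j}\ne X_{i,j}\}|\le\et n$.
\end{assumption}

\cite{KP} bound the standard deviations below by $b_1$ and the centered $L^m$ norms above by $b_2$. Dividing their data by $b_1$ gives Assumption~\ref{ass} with $\kappa=b_2/b_1$. Our adversary is stronger, since the altered rows may depend on $j$. We take $n$ even; otherwise, drop an observation and replace $\et$ by $\et n/(n-1)$. Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

\subsection{Winsorized sums, variance estimators, normalized statistics}

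Fix $\alpha\in(0,1)$. The tuning parameters are an integer $B\ge1/\alpha$ and a number $\beta\in[1,\sqrt n/(32\kappa)]$. [If these requirements are not met, nothing is rejected.] Let $\phi_\tau(x):=\max(-\tau,\min(x,\tau))$, recall that $q=\min(m,3)$, and put
\begin{equation}\label{eq:tau}
\tau:=\min\Big\{\frac{\sqrt n}{\beta},\,32\kappa\,\et^{-1/m}\Big\},\qquad
\fr:=\kappa\sqrt n\Big[\et^{1-\frac1m}+\Big(\frac{\kappa\beta}{\sqrt n}\Big)^{q-1}\Big]+\frac{\log B}{\beta},
\end{equation}
with $0^{-1/m}:=\infty$. Neither quantity depends on $d$, and $\tau\ge32\kappa$. We pair the observations. Sums within pairs carry the signal, while differences do not depend on $\mu$:
\[
S_j:=\frac1{\sqrt n}\sum_{i=1}^{n/2}\phi_\tau(\tilde X_{2i-1,j}+\tilde X_{2i,j}),\qquad
D_{i,j}:=\frac1{\sqrt n}\phi_\tau(\tilde X_{2i-1,j}-\tilde X_{2i,j}).
\]
Let $e_{i,l}$, $l\in[B]$, be independent uniform signs, independent of the clean data. The adversary may know them. Fix once and for all a smooth non-decreasing function $\varsigma$ on $\R$ with $\varsigma(v)=1/2$ for $v\le0$ and $\varsigma(v)=\sqrt v$ for $v\ge1$. The test statistics and their bootstrap copies are
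\begin{equation}\label{eq:T}
T_j:=\frac{S_j}{\varsigma(\hat v_j)},\qquad T^l_j:=\frac{\sum_ie_{i,l}D_{i,j}}{\varsigma(\hat v_j)},\qquad\text{where }\hat v_j:=\sum_iD_{i,j}^2 .
\end{equation}

\subsection{Gaussian and bootstrap critical values}

For $\emptyset\ne A\subseteq[d]$, write $\|x\|_A:=\max_{j\in A}|x_j|$. Our benchmark is the $u$-quantile $c_{u,A}$ of $\|Z\|_A$, where $Z\sim\mathsf N_d(0,\Sigma_0)$. It is the critical value one would use for clean Gaussian data with known covariance. Since $\|Z\|_A$ is a $1$-Lipschitz function of a standard Gaussian vector, Gaussian isoperimetry \citep{Bor} gives
\begin{equation}\label{eq:iso}
c_{v,A}-c_{u,A}\le\Phi^{-1}(v)-\Phi^{-1}(u),\qquad 0<u\le v<1.
\end{equation}
Define the soft maximum $F_A(x):=\log\sum_{j\in A}(e^{x_j}+e^{-x_j})$, let $K:=\lfloor\alpha B\rfloor$, and set
\begin{equation}\label{eq:crit}
\hat c_A:=C_0\fr+\text{the $K$th largest of }\ \beta^{-1}F_A(\beta T^1),\dots,\beta^{-1}F_A(\beta T^B).
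\end{equation}
If this number exceeds $\beta$, set $\hat c_A:=\infty$ instead. Here $C_0$ is the absolute constant fixed in the proof of Theorem~\ref{thm:level}. Note that $\hat c_A$ is non-decreasing in $A$.

\subsection{The procedure and its guarantees}

\begin{algorithm}[ht]
\caption{Step-down procedure with soft-maximum critical values}\label{alg}
\begin{algorithmic}[1]
\State Draw the signs once, compute $T,T^1,\dots,T^B$, and set $\hat\Pi\gets[d]$.
\While{some $j\in\hat\Pi$ has $|T_j|>\hat c_{\hat\Pi}$}
\State $\hat\Pi\gets\{j\in\hat\Pi:|T_j|\le\hat c_{\hat\Pi}\}$
\EndWhile
\State \textbf{Return} $\hat\Pi$, the set of hypotheses that are not rejected.
\end{algorithmic}
\end{algorithm}

The level guarantee for Algorithm~\ref{alg} has no side conditions.

\begin{theorem}\label{thm:level}
There is an absolute constant $C_0$ such that, under Assumption~\ref{ass},
\[
\P\big(J(\mu)\not\subseteq\hat\Pi\big)\le\alpha .
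\]
\end{theorem}

Such a guarantee is of interest only if the procedure has power. Let $\theta_j:=\sqrt n\mu_j/\sigma_j$ and let $\zeta$ be standard normal. For $\varrho\in[0,1)$, define
\[
N:=N_\varrho(\Sigma_0):=\max_j|\{k:|\Sigma_{0,j,k}|>\varrho\}|,\qquad
\fe:=\fr+\frac{\log(NB)}{(1-\varrho)\beta},\qquad \gamma:=2\sqrt{\frac{\log B}{B}} .
\]
The algorithm does not use $\varrho$ or $N$. Since $1\le N\le d$ always holds, the next result covers every correlation matrix.

\begin{theorem}\label{thm:power}
There are absolute constants $c_0,C>0$ with the following property. Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:cond}
\gamma\le\alpha/2,\qquad (1-\varrho)\beta\ge8\sqrt{\log(4d/\alpha)},\qquad \fe\le c_0\beta .
\end{equation}
Then, for every fixed non-empty $A\subseteq[d]$ and every $j\in A$:
\begin{enumerate}
\item[(i)] $\P(\hat c_A>c_{1-\alpha+\gamma,A}+C\fe)\le C/B$;
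\item[(ii)] $\P(j\in\hat\Pi\subseteq A)\le\P(|\zeta+\theta_j|\le c_{1-\alpha+\gamma,A}+C\fe)+C/B$;
\item[(iii)] if $\mu=0$, the FWER is at least $\alpha-C\gamma-C\fe\sqrt{\log d}$.
\end{enumerate}
\end{theorem}

With $A=[d]$, part (ii) bounds the probability of missing a false hypothesis. Smaller sets $A$ record the gain from stepping down. To discuss the choice of $\beta$, put
\[
\beta_*:=n^{\frac{q-2}{2q-2}},\qquad
\fE(s):=\sqrt n\left[\et^{1-\frac1m}+\Big(\frac{\log N}{n}\Big)^{1-\frac1s}+\Big(\frac{\log d}{n}\Big)^{\frac{q-1}2}\right].
\]

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, with $m,\kappa,\alpha,\varrho$ fixed.
\begin{enumerate}
\item[(a)] Suppose that $n\to\infty$ and $\fE(q)\to0$, that is,
\begin{equation}\label{eq:range}
\sqrt n\,\et^{1-1/m}\to0,\qquad \log N=o\big(n^{\frac{q-2}{2q-2}}\big),\qquad\log d=o\big(n^{\frac{q-2}{q-1}}\big).
\end{equation}
Take $B=n$ and any $\beta=o(\beta_*)$ with $\log(Nn)+\sqrt{\log d}=o(\beta)$. Then, uniformly in $j$,
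\[
\P(j\notin\hat\Pi)\ge\P(|\zeta+\theta_j|>c_{1-\alpha,[d]})-o(1).
\]
\item[(b)] For each integer $k\ge1$ with $2^k\beta_*\le\sqrt n/(32\kappa)$, run Algorithm~\ref{alg} at level $2^{-k}\alpha$ with $\beta=2^k\beta_*$ and $B=n^2$. Let $\hat\Pi^*$ be the intersection of the outputs. Its FWER is at most $\alpha$. There are $c,C>0$, depending only on $m,\kappa,\alpha,\varrho$, such that $\et+\log(dn)/n\le c$ implies
\[
\P(j\in\hat\Pi^*)\le\Phi\big(c_{1-\alpha,[d]}+C[1+\fE(q)]-|\theta_j|\big)+C/n\qquad\text{for all }j.
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Unknown moment bounds]\label{rem:unknown}
The model remains correct if $m$ and $b_1$ are lowered and $b_2$ is raised. We may therefore use $1/\log n$ and $\log n$ in place of $b_1$ and $b_2$, so that $\kappa=\log^2n$. Take $B=n$ and $\beta=\log(dn)\log n$. In place of $m$, use the smallest $m'>2$ for which $\fr\le2/\log n$, and reject nothing if there is none. Suppose that $\sqrt n\,\et^{1-1/m}+\log(d)/\beta_*=O(n^{-\eps})$ for the true $m$ and some $\eps>0$. Then $m'\le m$ for large $n$. Hence the FWER is eventually at most $\alpha$, and Theorem~\ref{thm:power} applies with $\varrho=0$ and $\fe\le3/\log n$. For every $m>2$, this range of $d$ strictly contains the one in \eqref{eq:KP}.
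\end{remark}

\subsection{A lower bound}

The next result holds already against adversaries that change at most $\et n$ whole rows.

\begin{theorem}\label{thm:lower}
Fix $m>2$ and $\alpha,\varrho,\eps\in(0,1)$. There are $\kappa_0=\kappa_0(m)$ and constants $c,C>0$, depending only on $m,\alpha,\varrho,\eps$, such that the following holds. Let $\kappa\ge\kappa_0$, $\log d\le n/4$ and $N\in[d]$. Let $\hat\Pi$ be any possibly randomized procedure whose FWER is at most $\alpha$ whenever Assumption~\ref{ass} holds. Then there are an uncontaminated distribution satisfying Assumption~\ref{ass} with $N_\varrho(\Sigma_0)\le N$, and an index $j$, such that
\[
|\theta_j|\ge c_{1-\alpha,[d]}+c\,\fE(m)-C\qquad\text{and}\qquad\P(j\notin\hat\Pi)\le\alpha+4\eps .
\]
\end{theorem}

Thus, if $\fE(m)\to\infty$, every valid procedure has nearly trivial power at some alternative where the benchmark has power tending to one. For $m\le3$ we have $\fE(m)=\fE(q)$, so Corollary~\ref{cor}(b) is rate optimal and all three exponents in \eqref{eq:range} are sharp. For $m>3$, the first and third are sharp, and the rates agree whenever $\log N=O(n^{1/4}+n^{-1/2}\log^{3/2}d)$.

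\section{Testing two contaminated samples}\label{sec:two}

\subsection{Observational setting}

\begin{assumption}\label{ass2}
For $V\in\{X,Y\}$, the sample $V_1,\dots,V_{n_V}$ and its contaminated version satisfy Assumption~\ref{ass} with mean $\mu^V$, covariance matrix $\Sigma^V$ and parameters $m_V,\kappa,\et_V$. Both sample sizes are even. The two \emph{clean} samples are independent.
\end{assumption}

\cite{KP} require the contaminated samples to be independent. That case is covered: redrawing each clean sample from its conditional law given its contaminated version, independently, leaves the observations unchanged. We test $\mathsf H_{0,j}:\Delta_j=0$, where $\Delta:=\mu^X-\mu^Y$. Put
\[
w:=\sqrt{\frac{n_Xn_Y}{n_X+n_Y}},\qquad\Sigma^\Delta:=w^2\Big(\frac{\Sigma^X}{n_X}+\frac{\Sigma^Y}{n_Y}\Big),\qquad q_V:=\min(m_V,3).
\]

\subsection{Statistics and critical values}

Let $B\ge1/\alpha$ and $1\le\beta\le\sqrt{\min(n_X,n_Y)}/(32\kappa)$. Define $\tau_V$ as in \eqref{eq:tau} from the parameters of sample $V$, and let
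\[
\fr^\Delta:=\kappa w\sum_{V\in\{X,Y\}}\Big[\et_V^{1-\frac1{m_V}}+\Big(\frac{\kappa\beta}{\sqrt{n_V}}\Big)^{q_V-1}\Big]+\frac{\log B}\beta .
\]
The common mean under $\mathsf H_{0,j}$ is unknown, but a crude interval for it suffices. If
\begin{equation}\label{eq:med}
\et_X\le1/4\qquad\text{and}\qquad\log(4dB^2)\le n_X/26,
\end{equation}
let $I_j$ be the closed interval of radius $3\kappa$ around the sample median of the $\tilde X_{i,j}$. Otherwise let $I_j:=\R$. Set $S_j(t):=S^X_j(t)-S^Y_j(t)$, where
\[
S^V_j(t):=\frac w{n_V}\sum_{i=1}^{n_V/2}\phi_{\tau_V}(\tilde V_{2i-1,j}+\tilde V_{2i,j}-2t).
\]
Let $\hat t_j$ minimize the piecewise linear function $|S_j(\cdot)|$ over $I_j$, and put $S_j:=S_j(\hat t_j)$. Let the $D_{i,j}$ run through the $(n_X+n_Y)/2$ values $(w/n_V)\phi_{\tau_V}(\tilde V_{2i-1,j}-\tilde V_{2i,j})$. Define $T$, $T^l$ and $\hat c_A$ by \eqref{eq:T} and \eqref{eq:crit}, with $\fr^\Delta$ in place of $\fr$.

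\subsection{The procedure and its guarantees}

Let $\hat\Pi^\Delta$ be the output of Algorithm~\ref{alg} with these ingredients.

\begin{theorem}\label{thm:level2}
Under Assumption~\ref{ass2}, $\P(J(\Delta)\not\subseteq\hat\Pi^\Delta)\le\alpha$.
\end{theorem}

\begin{theorem}\label{thm:power2}
Let Assumption~\ref{ass2} and \eqref{eq:med} hold. Let $\Sigma_0$ be the correlation matrix of $\Sigma^\Delta$, let $\theta_j:=w\Delta_j/(\Sigma^\Delta_{j,j})^{1/2}$, and define $\fe$ with $\fr^\Delta$ in place of $\fr$. Then, under \eqref{eq:cond}, parts (i) and (ii) of Theorem~\ref{thm:power} hold for $\hat\Pi^\Delta$.
\end{theorem}

\section{Conclusion}

Strong FWER control under contamination does not require a Gaussian approximation of the maximum. A comparison of soft maxima suffices, and it holds in every dimension. Dimension and contamination then affect only power, through the three terms in \eqref{eq:price}. For $m>3$, we leave open whether the exponent $2/3$ of $\log(N)/n$ can be raised to the value $1-1/m$ in Theorem~\ref{thm:lower}.

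\begin{thebibliography}{99}\small
\bibitem[Arlot et al.(2010)]{ABR} Arlot, S., G. Blanchard and E. Roquain (2010). Some nonasymptotic results on resampling in high dimension, II: Multiple tests. \emph{Ann. Statist.} 38, 83--99.
\bibitem[Bahadur and Savage(1956)]{BS} Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem[Borell(1975)]{Bor} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\bibitem[Chatterjee(2005)]{Cha} Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\bibitem[Chernozhukov and Chetverikov(2026)]{CC} Chernozhukov, V. and D. Chetverikov (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
\bibitem[Chernozhukov et al.(2013)]{CCK13} Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
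\bibitem[Chernozhukov et al.(2017)]{CCK17} Chernozhukov, V., D. Chetverikov and K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\bibitem[Chernozhukov et al.(2026)]{CCKK} Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\bibitem[Deng(2020)]{Deng} Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.
\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Kock(2026)]{Kock} Kock, A. B. (2026). Preprint, Theorems 3.1 and 4.2, as reported in Su and Zhao (2026, Remark 2.4).
\bibitem[Kock and Preinerstorfer(2025)]{KP25} Kock, A. B. and D. Preinerstorfer (2025). High-dimensional Gaussian and bootstrap approximations for robust means. arXiv preprint.
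\bibitem[Kock and Preinerstorfer(2026)]{KP} Kock, A. B. and D. Preinerstorfer (2026). Adversarially robust multiple testing in high dimensions. arXiv preprint, July 2026.
\bibitem[Liu and Lopes(2024)]{LL} Liu, M. and M. E. Lopes (2024). Robust max statistics for high-dimensional inference. arXiv:2409.16683.
\bibitem[Lugosi and Mendelson(2021)]{LM} Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410.
\bibitem[Resende(2024)]{Res} Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.
\bibitem[Romano and Wolf(2005)]{RW} Romano, J. P. and M. Wolf (2005). Exact and approximate stepdown methods for multiple hypothesis testing. \emph{J. Amer. Statist. Assoc.} 100, 94--108.
\bibitem[Su(2026)]{Su} Su, Z.-Y. (2026). Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.
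\bibitem[Su and Zhao(2026)]{SZ} Su, Z.-Y. and Y.-K. Zhao (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.
\bibitem[Talagrand(2011)]{Tal} Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses}, Vol.~I. Springer.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Auxiliary results}\label{app:aux}

For a smooth real function $f$ on a Euclidean space, $k\in\{1,2,3\}$ and $r>0$, let
\[
\|f\|_{k,r}:=\sup_x\sum_{a_1,\dots,a_k}\ \sup_{\|x'-x\|_\infty\le r}|\partial_{a_1}\cdots\partial_{a_k}f(x')| .
\]
We call $f$ \emph{tame} if these numbers have bounds that depend on $r$ only, and so not on $n,d,B,\beta$ or any other parameter. Constants below may depend on these bounds. A tame function is Lipschitz for $\|\cdot\|_\infty$ with constant $\|f\|_{1,1}$. Translates, negatives and sums of two tame functions are tame.

Let $H(x):=1/(1+e^{-x})$. From $H'=H(1-H)$ we get $|H''|,|H'''|\le H'$ and $H'(x+s)\le e^{|s|}H'(x)$. Fix a smooth, odd, non-decreasing $\chi$ with $|\chi(x)|\le|x|$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. The function $h(t):=\beta\chi(t/\beta)$ satisfies
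\begin{equation}\label{eq:h}
\min(|t|,\beta)\le|h(t)|\le|t|,\qquad\text{and}\qquad h(t)=t\ \text{ if }\ |h(t)|<\beta .
\end{equation}

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item[(a)] If $f$ is tame and $g_1,\dots,g_p$ are tame with common bounds, then $f(g_1,\dots,g_p)$ is tame.
\item[(b)] $F(x):=\log\sum_ae^{x_a}$ and $F_A$ are tame.
\item[(c)] For $\beta\ge1$, the map $(x,v)\mapsto\beta h\big(\beta^{-1}x/\varsigma(\beta^{-2}v)\big)$ on $\R^2$ is tame.
\item[(d)] For $K\in[B]$, there is a tame $Q:\R^B\to\R$ that differs from the $K$th largest coordinate by at most $\log(2B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $(g_1,\dots,g_p)$ sends sup-norm balls of radius $r$ into balls of radius $Cr$. Apply the chain rule, sum first over the indices of the inner derivatives, and then over those of $f$. The resulting bound of order $k$ uses only bounds of order at most $k$.

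(b) The weights $\pi_a:=\partial_aF$ sum to one, and $\partial_b\pi_a=\pi_a(\ind\{a=b\}-\pi_b)$. Moreover, $\pi_a(x')\le e^{2r}\pi_a(x)$ if $\|x'-x\|_\infty\le r$. Hence $\|F\|_{k,r}\le6e^{6r}$. For $F_A$, use (a).

(c) The map equals $\beta^2\Psi(x/\beta^2,v/\beta^2)$, where $\Psi(s,v):=\chi(sg(v))$ and $g:=1/\varsigma$. We have $|g^{(k)}|\le Cg\le2C$ for $k\le3$, and the derivatives of $\chi$ vanish unless $|sg(v)|\le2$. So the partial derivatives of $\Psi$ of orders $k=1,2,3$ are bounded. Rescaling multiplies them by $\beta^{2-2k}\le1$.

(d) Let $Q(x)$ be the unique solution of $\sum_lH(x_l-Q)=K-1/2$, the Fermi level of statistical mechanics. Let $x_{[K]}$ be the $K$th largest coordinate. The sum is less than $K-1+B/(2B)$ at $Q=x_{[K]}+\log(2B)$, and greater than $K(1-1/(2B))$ at $Q=x_{[K]}-\log(2B)$. This proves the approximation. By the implicit function theorem, $Q$ is smooth and
\begin{equation}\label{eq:Q}
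\partial_lQ(x)=(\partial_lF)(u(x)),\qquad u_l(x):=\log H'(x_l-Q(x)).
\end{equation}
Here $(\log H')'=1-2H$ is bounded and has bounded derivatives. Thus $Q$ is $1$-Lipschitz, $u$ is $2$-Lipschitz, and $\|Q\|_{1,r}\le\|F\|_{1,2r}$. If $Q$ has the required bounds up to order $k\le2$, then so do the $u_l$, by (a). Differentiating \eqref{eq:Q} $k$ times and summing over all indices, including $l$, gives the bound of order $k+1$.
\end{proof}

The next lemma converts the whole interpolation error into a shift of the threshold.

\begin{lemma}\label{lem:comp}
Let $W=\sum_i\xi_i$ be a finite sum of independent random vectors with $\|\xi_i\|_\infty\le1$. Let $W'$ be a possibly degenerate Gaussian vector of the same dimension, and put
\[
\Gamma:=\|\E W-\E W'\|_\infty+\max_{a,b}|\Cov(W)_{a,b}-\Cov(W')_{a,b}|+\sum_i\max_a\E|\xi_{i,a}|^3 .
\]
For tame $G$, $t\in\R$ and $u\ge0$,
\[
\P(G(W)\ge t+C\Gamma+2u)\le\P(G(W')>t)+2e^{-u}.
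\]
\end{lemma}

\begin{proof}
Take $W'$ independent of the $\xi_i$, and let $\bar\xi_i:=\xi_i-\E\xi_i$. For $s\in[0,1]$ set
\[
W_s:=s\E W+(1-s)\E W'+\sqrt s\sum_i\bar\xi_i+\sqrt{1-s}\,(W'-\E W'),\qquad W^i_s:=W_s-\sqrt s\,\bar\xi_i .
\]
For $v\in\R$, let $f:=H(G-v)$, $p:=H'(G-v)$ and $\Lambda(s,v):=\E f(W_s)$. Tameness and the properties of $H$ give, for $k=1,2,3$,
\begin{equation}\label{eq:self}
\sup_{\|x'-x\|_\infty\le2}p(x')\le Cp(x),\qquad
\sum_{a_1,\dots,a_k}\ \sup_{\|x'-x\|_\infty\le2}|\partial_{a_1}\cdots\partial_{a_k}f(x')|\le Cp(x).
\end{equation}
For $0<s<1$, Gaussian integration by parts yields
\[
\partial_s\Lambda=\E\langle\nabla f(W_s),\E W-\E W'\rangle+\frac1{2\sqrt s}\sum_i\E\langle\nabla f(W_s),\bar\xi_i\rangle-\frac12\E\langle\nabla^2f(W_s),\Cov W'\rangle .
\]
The vector $\bar\xi_i$ is centered and independent of $W_s^i$, and $\|\bar\xi_i\|_\infty\le2$. Expand $\nabla f$ around $W_s^i$, and then move the argument of the Hessian back to $W_s$. By \eqref{eq:self} and H\"older's inequality,
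\begin{align*}
&\big|s^{-1/2}\E\langle\nabla f(W_s),\bar\xi_i\rangle-\E\langle\nabla^2f(W_s),\Cov\xi_i\rangle\big|\\
&\quad\le\sum_{a,b,c}\E\Big[\sup_{\|x-W_s^i\|_\infty\le2}|\partial_a\partial_b\partial_cf(x)|\Big]\Big(\E|\bar\xi_{i,a}\bar\xi_{i,b}\bar\xi_{i,c}|+\E|\bar\xi_{i,a}\bar\xi_{i,b}|\,\E|\bar\xi_{i,c}|\Big)\\
&\quad\le C\,\E p(W_s^i)\max_a\E|\xi_{i,a}|^3\le C\,\E p(W_s)\max_a\E|\xi_{i,a}|^3 .
\end{align*}
Summing over $i$ and using \eqref{eq:self} for $k=1,2$ gives
\[
|\partial_s\Lambda|\le C\Gamma\,\E p(W_s)=-C\Gamma\,\partial_v\Lambda .
\]
So $s\mapsto\Lambda(s,v+C\Gamma s)$ is non-increasing, and $\Lambda(1,v+C\Gamma)\le\Lambda(0,v)$. Take $v=t+u$ and use $\ind\{x\ge u\}\le H(x)+e^{-u}$ and $H(x-u)\le\ind\{x>0\}+e^{-u}$.
\end{proof}

We now describe a setting that contains both testing problems. Let $(U_i,U_i')$ be finitely many independent pairs of centered random vectors with $\Cov U_i=\Cov U_i'$. Suppose that $\sum_i\Cov U_i$ has diagonal entries $\sigma_j^2\ge1$ and correlation matrix $\Sigma_0$. Let $\beta\ge1$, $B\ge2$ and $0<\delta_i\le1/\beta$. Let $\fa\ge\log(B)/\beta$ satisfy
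\begin{equation}\label{eq:a}
\sum_i\max_j\Big\{\delta_i^{-1}\E\big[U_{i,j}^2\ind\{|U_{i,j}|>\delta_i/2\}\big]+\beta^2\E\big[\min(|U_{i,j}|,\delta_i)^3\big]\Big\}\le\fa,
\end{equation}
and the same bound with $U'$ in place of $U$. Put $a_{i,j}:=\phi_{\delta_i}(U_{i,j})$ and $b_{i,j}:=\phi_{\delta_i}(U'_{i,j})$. Let the $e_{i,l}$ be independent uniform signs, independent of the pairs.

\begin{proposition}\label{prop}
In this setting, let $\theta$ be a fixed vector and let $S^0,\dots,S^B,\hat v$ be arbitrary random vectors. Let $\mathcal E$ be the event that, for all $j$ and all $l\in[B]$,
\[
\Big|S^0_j-\sum_ia_{i,j}-\sigma_j\theta_j\Big|,\qquad\Big|S^l_j-\sum_ie_{i,l}b_{i,j}\Big|,\qquad\beta\Big|\hat v_j-\sum_ib_{i,j}^2\Big|
\]
are at most $10\fa$. Let $Z^0,\dots,Z^B$ be i.i.d.\ $\mathsf N(0,\Sigma_0)$. Put $y^l_j:=\beta h(S^l_j/\varsigma(\hat v_j))$ and $z^l_j:=\beta h(Z^l_j+\theta_j\ind\{l=0\})$ for $0\le l\le B$. Then, for tame $G$ and $t\in\R$,
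\[
\P(G(y)\ge t+C\beta\fa)\le\P(G(z)>t)+\frac1{4B^2}+\P(\mathcal E^c).
\]
\end{proposition}

\begin{proof}
With products taken coordinatewise, define vectors with $B+2$ blocks by
\[
\xi_i:=(\beta a_i,\ \beta e_{i,1}b_i,\dots,\beta e_{i,B}b_i,\ \beta^2b_i^2),\qquad W':=(\beta\sigma Z^0,\dots,\beta\sigma Z^B,\ \beta^2\sigma^2).
\]
Then $\|\xi_i\|_\infty\le1$. We check that $\Gamma\le C\beta\fa$ in Lemma~\ref{lem:comp}, using \eqref{eq:a} and $\beta\le1/\delta_i$.

The third-moment term is at most $2\beta\fa$. The means agree in blocks $1,\dots,B$. In block $0$ and in the last block they differ by at most $\beta\fa$, because
\[
|\E a_{i,j}|\le\delta_i^{-1}\E[U_{i,j}^2\ind\{|U_{i,j}|>\delta_i\}],\qquad 0\le U_{i,j}'^2-b_{i,j}^2\le U_{i,j}'^2\ind\{|U'_{i,j}|>\delta_i\}.
\]
Distinct blocks among $0,\dots,B$ are uncorrelated because of the signs. Within block $0$, the covariances differ by at most $3\beta\fa$, since $\beta|\E a_{i,k}|\le1$ and
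\[
|a_{i,j}a_{i,k}-U_{i,j}U_{i,k}|\le U_{i,j}^2\ind\{|U_{i,j}|>\delta_i\}+U_{i,k}^2\ind\{|U_{i,k}|>\delta_i\}.
\]
The same argument applies within blocks $1,\dots,B$. Finally, H\"older's inequality bounds every covariance of $\xi_i$ that involves the last block by $2\max_a\E|\xi_{i,a}|^3$.

By Lemma~\ref{lem:tame}(a) and (c), there is a tame $\tilde G$ with
\[
G(y)=\tilde G\big(\beta(S^0-\sigma\theta),\beta S^1,\dots,\beta S^B,\beta^2\hat v\big).
\]
Since $\varsigma(\sigma_j^2)=\sigma_j$, also $G(z)=\tilde G(W')$. On $\mathcal E$, the Lipschitz property gives $|G(y)-\tilde G(\sum_i\xi_i)|\le C\beta\fa$. Apply Lemma~\ref{lem:comp} to $\tilde G$ with $u=\log(8B^2)\le5\beta\fa$.
\end{proof}

The last auxiliary result bounds the gap between the soft and the ordinary maximum of a Gaussian vector in terms of $N$ rather than $d$. Its proof is a weighted form of the standard identity between energy and overlap in spin glasses, cf.~\cite{Tal}.

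\begin{lemma}\label{lem:gibbs}
Let $Z\sim\mathsf N_d(0,\Sigma_0)$, $N=N_\varrho(\Sigma_0)$ and $(1-\varrho)\beta\ge8\sqrt{\log(2d)}$. Put $\Omega:=2F_A(\beta Z)-F_A(2\beta Z)$. Then $F_A(\beta Z)\le\beta\|Z\|_A+\Omega$ and, for $B\ge2$,
\[
\P\big(\Omega>64\log(NB)/(1-\varrho)\big)\le B^{-2}.
\]
\end{lemma}

\begin{proof}
Let $g$ be the vector of the $D\le2d$ variables $\pm Z_j$, $j\in A$, and let $R$ be its correlation matrix. Each row of $R$ has at most $N$ entries above $\varrho$. Let $\pi$ be the probability vector with $\pi_a\propto e^{\beta g_a}$, and let $O:=\sum_a\pi_a^2=e^{-\Omega}$. The first claim follows from $O\le\max_a\pi_a$.

Put $\lambda:=(1-\varrho)/16$, $s:=(1-\varrho)\beta/4\ge2\sqrt{\log D}\ge1$, and $f:=e^{\lambda\Omega}\le D$. As a function of $g$, $\Omega$ satisfies $\|\nabla\Omega\|_1\le4\beta$. Hence $\|\nabla f\|_1\le sf$. The inequality $2\pi_a\pi_b\le\pi_a^2+\pi_b^2$ gives
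\[
\sum_{a,b:\,R_{a,b}>\varrho}\pi_a\pi_b\le\min(1,NO)\le(NO)^\lambda .
\]
Therefore $1-\pi^\top R\pi\ge(1-\varrho)(1-(NO)^\lambda)$. By Gaussian integration by parts,
\[
\E[f\,\pi^\top g]=\beta\,\E[f(1-\pi^\top R\pi)]+\E[\pi^\top R\nabla f]\ge3s\,\E f-4sN^\lambda .
\]
The left side is at most $s\E f+D\,\E(\max_ag_a-s)_+\le s\E f+D^2e^{-s^2/2}\le s\E f+1$. Thus $\E f\le3N^\lambda$. By Markov's inequality, $\P(\Omega>\log N+\lambda^{-1}\log(3B^2))\le B^{-2}$. Finally, $\log(3B^2)\le4\log B$.
\end{proof}

\section{Proofs for Section~\ref{sec:one}}\label{app:one}

We use Proposition~\ref{prop} with $\fa:=64\fr$ and
\[
U_i:=\frac{X_{2i-1}+X_{2i}-2\mu}{\sqrt n},\qquad U_i':=\frac{X_{2i-1}-X_{2i}}{\sqrt n},\qquad\delta_i:=\frac\tau{\sqrt n}.
\]
The coordinates of $U_i$ and $U_i'$ have $L^m$ norm at most $2\kappa/\sqrt n$. Use $x^2\ind\{|x|>\delta/2\}\le(\delta/2)^{2-m}|x|^m$ and $\min(|x|,1/\beta)^3\le\beta^{q-3}|x|^q$. Since $4\kappa/\tau=\max(4\kappa\beta/\sqrt n,\et^{1/m}/8)\le1$, the left side of \eqref{eq:a} is at most
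\begin{equation}\label{eq:mom}
\kappa\sqrt n\Big(\frac{4\kappa}\tau\Big)^{m-1}+8\kappa\sqrt n\Big(\frac{\kappa\beta}{\sqrt n}\Big)^{q-1}\le24\kappa\sqrt n\Big[\et^{1-\frac1m}+\Big(\frac{\kappa\beta}{\sqrt n}\Big)^{q-1}\Big]\le\fa .
\end{equation}
Put $S^0:=S$ and $S^l_j:=\sum_ie_{i,l}D_{i,j}$. In each coordinate, contamination affects at most $\et n$ pairs. It therefore changes each of $S^0_j$, $S^l_j$ and $\beta\hat v_j$ by at most
\begin{equation}\label{eq:cont}
2\sqrt n\,\et\tau\le64\kappa\sqrt n\,\et^{1-1/m}\le\fa .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Assume that $J:=J(\mu)$ is non-empty. Consider the first step in which an element of $J$ is removed. The current set still contains $J$, so monotonicity gives $\|T\|_J>\hat c_J$. We bound the probability of this event.

Apply Proposition~\ref{prop} to the coordinates in $J$, with $\theta=0$ and
\[
G(y):=F_J(y^0)-Q\big(F_J(y^1),\dots,F_J(y^B)\big).
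\]
This function is tame by Lemma~\ref{lem:tame}, and $\mathcal E$ always holds by \eqref{eq:cont}. If $\|T\|_J>\hat c_J$, then $\hat c_J\le\beta$. By \eqref{eq:h}, $F_J(y^0)\ge\beta\hat c_J$ and $F_J(y^l)\le F_J(\beta T^l)$. Hence $G(y)\ge C_0\beta\fr-\log(2B)$.

On the other hand, $G(z)>\log(2B)$ implies that $F_J(z^0)$ strictly exceeds the $K$th largest of $F_J(z^1),\dots,F_J(z^B)$. By exchangeability, this has probability at most $K/(B+1)$. Note that $\log(2B)\le2\beta\fr$. With $C_0:=64C+4$, where $C$ is the constant of Proposition~\ref{prop} for this $G$, we obtain
\begin{equation}\label{eq:level}
\P(\|T\|_J>\hat c_J)\le\frac K{B+1}+\frac1{4B^2}\le\alpha-\frac\alpha{B+1}+\frac1{4B^2}\le\alpha-\frac1{4B^2}.
\end{equation}
The last step uses $\alpha\ge1/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $c:=c_{1-\alpha+\gamma,A}$. A union bound and \eqref{eq:cond} give $c\le\sqrt{2\log(4d/\alpha)}\le\beta/4$. We choose $c_0\le1/4$ so small that each of the finitely many thresholds $c+C\fe$ below is at most $\beta/2$. Note also that $\log B\le\beta\fe\le\beta^2/4$.

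\emph{Part (i).} Let $G(y):=Q(F_A(y^1),\dots,F_A(y^B))$. Since $S^0$ plays no role, we may take $S^0:=\sum_ia_i$ and $\theta=0$, so that $\mathcal E$ always holds. By \eqref{eq:h} and Lemma~\ref{lem:gibbs}, with probability at least $1-1/B$,
\[
F_A(z^l)\le\beta\|Z^l\|_A+64\beta\fe\qquad\text{for all }l\in[B].
\]
The number of $l\in[B]$ with $\|Z^l\|_A>c$ is binomial with parameters $B$ and $\alpha-\gamma$. We have $K-(\alpha-\gamma)B>\gamma B-1\ge\sqrt{B\log B}$. By Hoeffding's inequality, that number is less than $K$ with probability at least $1-B^{-2}$. Thus $\P(G(z)>\beta c+66\beta\fe)\le2/B$.

By Proposition~\ref{prop}, with probability at least $1-3/B$, the $K$th largest $F_A(y^l)$ is at most $\beta(c+C\fe)<\beta^2$. By \eqref{eq:h}, every $l$ with $F_A(y^l)<\beta^2$ has $y^l_j=\beta T^l_j$ for all $j\in A$. On this event, therefore, $\hat c_A\le t:=c+(C+C_0)\fe$.

\emph{Part (ii).} If $j\in\hat\Pi\subseteq A$, then $|T_j|\le\hat c_{\hat\Pi}\le\hat c_A$. By part (i), it suffices to bound $\P(|T_j|\le t)$. For any numbers $s_i$ with $|s_i|\le\delta_i/2$,
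\begin{equation}\label{eq:shift}
\Big|\sum_i\big[\phi_{\delta_i}(U_{i,j}+s_i)-a_{i,j}-s_i\big]\Big|\le R_j:=\sum_i\delta_i\ind\{|U_{i,j}|>\delta_i/2\}.
\end{equation}
By \eqref{eq:a}, $\E R_j\le4\fa$. Since $e^x-1\le2x$ on $[0,1]$, we get $\E e^{\beta R_j}\le e^{8\beta\fa}$. Hence $\P(R_j>9\fa)\le1/B$.

Suppose first that $|\mu_j|\le2\kappa$. Then $s_i:=2\mu_j/\sqrt n$ is admissible in \eqref{eq:shift}, and $\sum_is_i=\sigma_j\theta_j$. So Proposition~\ref{prop} applies to the single coordinate $j$, with $S^0=S$ and $\P(\mathcal E^c)\le1/B$. Take $G(y):=-F_{\{j\}}(y^0)$, which is within $\log2$ of $-|y_j^0|$. This gives
\[
\P(|T_j|\le t)\le\P\big(|h(\zeta+\theta_j)|\le t+C\fr\big)+2/B .
\]
As $t+C\fr<\beta$, \eqref{eq:h} allows us to drop $h$.

Suppose next that $\mu_j>2\kappa$; the case $\mu_j<-2\kappa$ is symmetric. Subtract $\mu_j-2\kappa$ from all clean and contaminated observations in coordinate $j$. This leaves $\hat v_j$ unchanged and does not increase $S_j$. The new data have mean $2\kappa$ and standardized effect at least $2\sqrt n\ge3\beta$. The preceding argument with $G(y):=-y_j^0$ gives $\P(T_j\le t)\le\Phi(-2\beta)+2/B\le3/B$.

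\emph{Part (iii).} Let $A=[d]$ and $G_1(y):=F_A(2y^0)-F_A(y^0)$. Then $G_1(y)\le\|y^0\|_A\le\beta\|T\|_A$. Moreover, $\P(\|Z^0\|_A>\beta)\le2de^{-\beta^2/2}\le e^{-\beta^2/4}\le1/B$. Off this event, $G_1(z)\ge\beta\|Z^0\|_A-\Omega$. Proposition~\ref{prop} for $-G_1$ and Lemma~\ref{lem:gibbs} yield
\[
\P(\|T\|_A\le t)\le\P(\|Z^0\|_A\le c+C\fe)+C/B .
\]
Nazarov's inequality states that $\P(c<\|Z^0\|_A\le c+s)\le s(\sqrt{2\log(2d)}+2)$ for $s>0$, cf.~\cite{CCK17}. The right side of the display is thus at most $1-\alpha+\gamma+C\fe\sqrt{\log d}+C/B$. Combine this with part (i) and $1/B\le\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Note that $\sqrt n(\beta/\sqrt n)^{q-1}=(\beta/\beta_*)^{q-1}$. In (a), it follows that $\fe\to0$ and that \eqref{eq:cond} eventually holds. Apply Theorem~\ref{thm:power}(ii) with $A=[d]$, and then \eqref{eq:iso}.

In (b), the FWER bound follows from Theorem~\ref{thm:level} and $\sum_k2^{-k}\le1$. Let constants now depend on $m,\kappa,\alpha,\varrho$. Put
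\[
b:=\sqrt n\Big[\et^{1-\frac1m}+\Big(\frac{\log N}n\Big)^{1/q}+\Big(\frac{\log(dn)}n\Big)^{1/2}\Big].
\]
For a constant $C_1\ge1$, let $k\ge1$ be minimal with $\beta:=2^k\beta_*\ge C_1b$. Then
\[
\beta\le2\beta_*+2C_1b\qquad\text{and}\qquad\fe/\beta\le C/C_1+C(\beta/\sqrt n)^{q-2}.
\]
Choose $C_1$ large and then $c$ small. The latter makes $n$ large and $\beta/\sqrt n$ small. The $k$th run is then carried out. Its level is at least $\alpha/\sqrt n$, and it satisfies \eqref{eq:cond}. Furthermore,
\[
2^k\le\sqrt n(\beta/\sqrt n)^{q-1}\le C[1+\fE(q)],\qquad\log(N)/\beta\le\fE(q),\qquad\log(n)/\beta\le C .
\]
Hence $\fe\le C[1+\fE(q)]$. By \eqref{eq:iso}, the Gaussian quantile in Theorem~\ref{thm:power} exceeds $c_{1-\alpha,[d]}$ by at most $C\sqrt k\le C[1+\fE(q)]$. Part (ii) of that theorem completes the proof.
\end{proof}

The lower bound uses the truncated second moment method, cf.~\cite{IS}. Put $C_\eps:=2/\sqrt\eps$ and $x(v):=(\sqrt{2v}-C_\eps)_+$ for $v\ge0$.

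\begin{lemma}\label{lem:mix}
Let $\nu_1\ll\nu_0$ be probability measures with likelihood ratio $\mathcal L$. Let $P_0:=\nu_0^{\otimes k}$, and let $P_j$ be obtained by replacing the $j$th factor by $\nu_1$. The total variation distance between $P_0$ and $k^{-1}\sum_jP_j$ is at most $2\eps$ under each of the following conditions:
\begin{enumerate}
\item[(a)] $\nu_1(\mathcal L>\eps^2k)\le\eps$;
\item[(b)] $x=x(v)>0$ and, under $\nu_1$, $\log\mathcal L\le\log k-v+x^2/2+x\xi$, where $\E\xi=0$ and $\E\xi^2\le1$;
\item[(c)] $\nu_0=\mathsf N(a,1)^{\otimes n}$ and $\nu_1=\mathsf N(a+x(\log k)/\sqrt n,1)^{\otimes n}$ for some $a\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under $P_0$, the average of $\mathcal L\ind\{\mathcal L\le\eps^2k\}$ over the $k$ factors has mean at most one and variance at most $\eps^2$. Hence $k^{-1}\sum_jP_j(E)\le\eps+P_0(E)+\eps$ for every event $E$.

(b) We have $v-x^2/2+2\log\eps=C_\eps x+2/\eps+2\log\eps\ge C_\eps x$. So $\mathcal L>\eps^2k$ implies $\xi>C_\eps$, and Chebyshev's inequality gives (a).

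(c) Either $\nu_1=\nu_0$, or (b) holds with $v=\log k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants may depend on $m,\alpha,\varrho,\eps$. Write $L:=\log d$. Below, variables named $G$, $W$ and $E$ are independent and, respectively, standard normal, Bernoulli$(p)$ and standard exponential. We have $\E|W-p|^m\le p$, so all distributions below satisfy Assumption~\ref{ass} with $\kappa_0:=\max(\|G\|_m+1,2\|E-1\|_m)$.

In each case, we construct a global null and a mixture of clean alternatives whose observed laws are within $4\eps$ in total variation. Under at least one of these alternatives, $\P(\hat\Pi\ne[d])\le\alpha+4\eps$. It remains to compare $|\theta_j|$ with $c_{1-\alpha,[d]}$, and it suffices to obtain the largest of the three terms of $\fE(m)$. In Cases 1--3, the alternatives have independent coordinates, so $N_\varrho=1$ and $c_{1-\alpha,[d]}\le\sqrt{2L}+C$.

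\textbf{Case 1: the contamination term.} Let $p:=\eps\et$. Under the null, $X_{i,j}:=G_{i,j}-p^{-1/m}(W_i-p)$; omit the second term if $p=0$. By Markov's inequality, $\sum_iW_i\le\et n$ with probability at least $1-\eps$. On this event, the adversary can hand over $G_{i,j}+p^{1-1/m}$. Lemma~\ref{lem:mix}(c) with $k=d$ gives Gaussian alternatives with
\[
\theta_j\ge\sqrt{2L}-C+\eps\sqrt n\,\et^{1-1/m}.
\]
After enlarging $C$, this also proves the theorem when the largest term is bounded by a constant. We may therefore assume that $L$ is large in Cases 2 and 3, and that $\log N$ is large in Case 4.

\textbf{Case 2: the term in $d$, for $m\le3$.} Let $p:=8^{-m}(L/n)^{m/2}$, so that $np\le L/64$. Under the null, $X_{i,j}:=G_{i,j}-p^{-1/m}(W_{i,j}-p)$. Under the $j$th alternative, coordinate $j$ has law $\mathsf N(p^{1-1/m}+x/\sqrt n,1)$ instead, where $x:=x(L-2np)>0$. The null density is at least $1-p$ times that of $\mathsf N(p^{1-1/m},1)$. Thus $\log\mathcal L\le2np+x^2/2+x\xi$ with $\xi$ standard normal, and Lemma~\ref{lem:mix}(b) applies. Now $\sqrt n\,p^{1-1/m}=8np/\sqrt L$ and $x\ge\sqrt{2L}-3np/\sqrt L-C$. Therefore
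\[
\theta_j\ge\sqrt{2L}-C+5\cdot8^{-m}\sqrt n\,(L/n)^{(m-1)/2}.
\]

\textbf{Case 3: the term in $d$, for $m>3$.} Let $x:=x(L)$, so that $L\le x^2\le n/2$. Let $s\in(0,1/2]$ solve $ns^2/(1-s)=x^2$. Under the null, $X_{i,j}:=2(E_{i,j}-1)$. Under the $j$th alternative, coordinate $j$ equals $2((1-s)E_{i,j}-1)$. Then
\[
\log\mathcal L=n[-\log(1-s)-s]-s\sum_i(E_{i,j}-1).
\]
The first term is at most $x^2/2$, and the second has variance $ns^2\le x^2$. So Lemma~\ref{lem:mix}(b) applies. Since $s\ge x/\sqrt{2n}$,
\[
|\theta_j|=x/\sqrt{1-s}\ge x(1+s/2)\ge\sqrt{2L}-C+L/(3\sqrt n).
\]

\textbf{Case 4: the term in $N$.} Write $R:=\log N$. Because this term is at least as large as the term in $d$, we have $\sqrt{L/n}\le(R/n)^{1/m}$. Put
\[
a:=\min(\varrho,0.01),\quad p:=\frac R{100n},\quad M:=a\Big(\frac nR\Big)^{1/m},\quad u:=\frac{MR}{\sqrt n}=a\sqrt n\Big(\frac Rn\Big)^{1-1/m}.
\]
Split the coordinates into $k:=\lfloor d/N\rfloor$ blocks of size $N$ and at most one shorter block. Under the null, the entry in position $l$ of block $b$ is $G_{i,b}+M(W_{i,l}-p)$. Under the alternative $j=(b,l)\in[k]\times[N]$, the $G_{i,b}$ have mean $x/\sqrt n$ with $x:=x(\log k)$, and the $W_{i,l}$ have success probability $21p$.

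The Bernoulli likelihood ratio is at most $21^{\sum_iW_{i,l}}$. Under the alternative, the exponent has mean $0.21R$ and variance at most $0.21R$. Since $0.21\log21<1$ and $R$ is large, Chebyshev's inequality verifies Lemma~\ref{lem:mix}(a) with $N$ factors. Part (c) applies to the Gaussian variables. The uniform mixture over $(b,l)$ is the product of these two mixtures, so it is within $4\eps$ of the null.

Under the alternative, each term $MW_{i,l'}$ has variance at most $v:=21pM^2\le a^2(R/n)^{1-2/m}\le\varrho$. Correlations between different blocks are at most $v$, whence $N_\varrho\le N$. Also $xv/2\le\sqrt L\,v\le au$, so that
\[
\theta_j\ge(x+0.2u)(1-v/2)\ge\sqrt{2\log k}-C+0.18u .
\]
The benchmark Gaussian vector has entries $(G_{b'}+s_{l'}G'_{l'})/(1+s_{l'}^2)^{1/2}$, with independent standard normal $G_{b'}$ and $G'_{l'}$. Here $s_l\le1$, and $s_{l'}\le M\sqrt p\le1$ for $l'\ne l$. Union bounds give
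\[
c_{1-\alpha,[d]}\le\sqrt{2\log k}+M\sqrt{2pR}+C\le\sqrt{2\log k}+0.15u+C .
\]
Hence $\theta_j\ge c_{1-\alpha,[d]}+0.03u-C$.
\end{proof}

\section{Proofs for Section~\ref{sec:two}}\label{app:two}

For each sample $V$, take $U_i$, $U_i'$ and $\delta_i$ from Appendix~\ref{app:one} and multiply them by $w/\sqrt{n_V}\le1$. For $V=Y$, also reverse the sign of $U_i$. Pool the two families. Then $\sum_i\Cov U_i=\Sigma^\Delta$. Its diagonal entries lie in $[1,\kappa^2]$, because $w^2/n_X+w^2/n_Y=1$. The contributions of sample $V$ to \eqref{eq:mom} and \eqref{eq:cont} are multiplied by at most $w/\sqrt{n_V}$. So \eqref{eq:a} holds with $\fa:=64\fr^\Delta$, and contamination changes $S_j(t)$, $S^l_j$ and $\beta\hat v_j$ by at most $\fa$, uniformly in $t$.

Let $\mathcal I$ be the event that $\mu^X_j\in I_j$ for every $j$. We claim that
\begin{equation}\label{eq:I}
\P(\mathcal I^c)\le1/(4B^2).
\end{equation}
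This is trivial unless \eqref{eq:med} holds. In that case, note that $\P(|X_{1,j}-\mu_j^X|>3\kappa)\le1/9$. By Hoeffding's inequality, with probability at least $1-e^{-n_X/26}$, fewer than $n_X/4$ clean values lie outside $[\mu^X_j-3\kappa,\mu^X_j+3\kappa]$. This interval then contains more than half of the contaminated values, and hence their median. A union bound proves \eqref{eq:I}.

\begin{proof}[Proof of Theorem~\ref{thm:level2}]
Assume that $J:=J(\Delta)$ is non-empty. For $j\in J$, put $S^0_j:=S_j(\mu_j^X)$ and $T^0_j:=S^0_j/\varsigma(\hat v_j)$. Since $\mu_j^X=\mu_j^Y$, we have $|S^0_j-\sum_ia_{i,j}|\le\fa$. The proof of \eqref{eq:level} therefore gives $\P(\|T^0\|_J>\hat c_J)\le\alpha-1/(4B^2)$. On $\mathcal I$, the definition of $\hat t_j$ gives $\|T\|_J\le\|T^0\|_J$. A false rejection implies $\|T\|_J>\hat c_J$, so \eqref{eq:I} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power2}]
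The proof of Theorem~\ref{thm:power}(i) involves only the differences $D_{i,j}$, and it applies unchanged.

For (ii), suppose first that $|\Delta_j|\le2\kappa$. On $\mathcal I$, every $t'\in I_j$ satisfies $|\mu^V_j-t'|\le8\kappa\le\tau_V/4$ for both samples. The clean version of $S_j(t')$ equals $\sum_i\phi_{\delta_i}(U_{i,j}+s_i)$, where $s_i=2w(\mu_j^X-t')/n_X$ for pairs from $X$ and $s_i=-2w(\mu_j^Y-t')/n_Y$ for pairs from $Y$. These shifts satisfy $|s_i|\le\delta_i/2$ and $\sum_is_i=w\Delta_j$. By \eqref{eq:shift} and \eqref{eq:I}, with probability at least $1-2/B$,
\begin{equation}\label{eq:unif}
\sup_{t'\in I_j}\Big|S_j(t')-\sum_ia_{i,j}-w\Delta_j\Big|\le10\fa .
\end{equation}
Thus Proposition~\ref{prop} applies to $S^0_j:=S_j(\hat t_j)$ with $\P(\mathcal E^c)\le2/B$, and we conclude as for one sample.

If $\Delta_j>2\kappa$, add $\Delta_j-2\kappa$ to all clean and contaminated observations of the second sample in coordinate $j$. This leaves $I_j$ and $\hat v_j$ unchanged and does not increase any $S_j(t')$. The new data satisfy \eqref{eq:unif}, in particular at the original $\hat t_j$. Their standardized effect is at least $2w\ge3\beta$. With $t$ as in the proof of Theorem~\ref{thm:power} and $G(y):=-y^0_j$, we obtain $\P(T_j\le t)\le\Phi(-2\beta)+3/B\le4/B$. The case $\Delta_j<-2\kappa$ is symmetric.
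\end{proof}

\end{document}
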